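\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\best}{\mathsf{best}}
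\newcommand{\Msd}{M_{\mathrm{sd}}}
\newcommand{\Mbest}{M_{\mathrm{best}}}

\title{Beyond the Trichotomy:\\ Online Learning When the Learner Chooses the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online binary classification on a known pool of $n$ instances whose order is chosen by the learner, either in advance (\emph{best-order} learning) or adaptively (\emph{self-directed} learning).
Devulapalli and Hanneke (2024) asked whether, in the worst case over pools, the best-order mistake bound of a binary class can be arbitrarily large while the self-directed bound stays fixed.
We show that it can. Decision stumps in the plane need only $2$ self-directed mistakes on every pool, and $\Theta(\log n)$ best-order mistakes on some pools. Both values are extremal.
We also determine all possible growth rates of self-directed learning.
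When the adversary chooses the order, the rate is known to be $n$, $\Theta(\log n)$ or $\Theta(1)$.
In contrast, the self-directed rates are precisely $n$ and $\Theta(f(n))$, where $f$ is any nondecreasing function such that $f(n)/\log n$ is nonincreasing.
Finally, every nondecreasing function between $1$ and $O(\log n)$ is a best-order rate, up to constant factors and a polynomial change in $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

An online learner that receives the entire pool of instances in advance knows what it will be asked. The cost of learning still depends on the \emph{order} of the questions. That order may be chosen by the adversary or by the learner, and it may be fixed at the outset or revised as labels arrive. This gives four models.

In the two models where the adversary chooses, the dependence on the size $n$ of the pool is understood. Hanneke, Moran and Shafer \cite{HMS23} proved a trichotomy for an order fixed in advance, which is known as transductive online learning: the optimal number of mistakes is $n$, $\Theta(\log n)$ or $\Theta(1)$. The gap between the last two rates comes from presenting a set of thresholds in \emph{dyadic order}, which costs the learner one mistake at each scale. Hanneke and Shaeiri \cite{HS26} obtained the same three rates for an adversary that chooses the order adaptively.

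This paper concerns the other two models. There the learner can simply avoid the dyadic order, and it learns thresholds with one mistake by sorting them. We construct pools on which \emph{every} order is partly dyadic, and use them to answer two questions. How much does the learner gain by choosing the order adaptively? And what replaces the trichotomy?

\subsection{The Best-Order and Self-Directed Models}

Let $\cX$ be a set and let $\cH\subseteq\{0,1\}^{\cX}$ be a nonempty hypothesis class. The learner is given a finite \emph{pool} $S\subseteq\cX$, which is labeled by an unknown target $h\in\cH$. As long as some instance in $S$ is unlabeled:
\begin{enumerate}
    \item The learner picks an unlabeled $x\in S$ and predicts its label.
    \item The label $h(x)$ is revealed.
\end{enumerate}
A \emph{self-directed} learner \cite{GRS93,GS94} may pick $x$ based on the labels seen so far. A \emph{best-order} learner \cite{BEK95,BKM97} commits to an ordering of $S$ before it sees any label, and only its predictions are adaptive.

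Let $\sd(\cH,S)$ and $\best(\cH,S)$ be the least number of mistakes that a deterministic learner of each type can guarantee for all $h\in\cH$. The \emph{rates} of $\cH$ are
\[
    \Msd(\cH,n)=\max_{|S|\le n}\sd(\cH,S),
    \qquad
    \Mbest(\cH,n)=\max_{|S|\le n}\best(\cH,S).
\]
As in \cite{DH24}, we write $\Msd(\cH)$ and $\Mbest(\cH)$ for their suprema over $n$. Clearly $\Msd\le\Mbest$.

\subsection{A Motivating Example}

The order of a list of tasks is often under the control of whoever performs them, but changing that order midway can be expensive.

\begin{example}\label{ex:lab}
A laboratory must test a component under $n$ prescribed conditions, each consisting of a temperature and a load. The component fails when one of the two quantities exceeds a critical value. The laboratory knows neither which quantity matters nor the critical value. Before each test, it decides whether to have a repair crew present. It loses $1$ if the crew is present and idle, or absent and needed.
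\end{example}

Suppose that the laboratory may reschedule the remaining tests once. Then it can keep its total loss to $2$, whatever the conditions are. We show that for some lists of conditions, every schedule that is fixed in advance leads to a worst-case loss of order $\log n$.

\subsection{Our Contributions}

\begin{enumerate}[label=\textbf{\Roman*.}]
\item \textbf{Separation.}
Devulapalli and Hanneke \cite[Open Problem 1]{DH24} asked whether there is a fixed $d$ such that, for every $j$, some binary class has $\Msd(\cH)=d$ and $\Mbest(\cH)=d+j$. The answer is positive for every $d\ge2$.

\begin{theorem*}[Informal Version of Theorem~\ref{thm:stumps} and Corollary~\ref{cor:pairs}]
Decision stumps in the plane satisfy $\Msd(\cH)=2$ and $\Mbest(\cH,n)=\Theta(\log n)$. For all $2\le d\le m\le\infty$, some binary class satisfies $\Msd(\cH)=d$ and $\Mbest(\cH)=m$.
\end{theorem*}

Moreover, the largest best-order rate of a class with $\Msd(\cH)=d\ge2$ is $\Theta(d\log(n/d))$ (Corollary~\ref{cor:extremal}). The proofs rest on a version of the dyadic argument of \cite{HMS23} that applies to an arbitrary order.

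\item \textbf{Self-directed rates.}
The trichotomy fails for self-directed learning, and we give the classification that takes its place.

\begin{theorem*}[Informal Version of Theorem~\ref{thm:rates}]
Up to constant factors, the functions that arise as $\Msd(\cH,n)$ for classes with at least two hypotheses are precisely:
\begin{enumerate}[label=\arabic*.]
    \item The function $n$, when the VC dimension is infinite.
    \item The positive nondecreasing functions $f$ for which $f(n)/\log n$ is nonincreasing, when the VC dimension is finite.
\end{enumerate}
\end{theorem*}

For example, $\sqrt{\log n}$, $\log\log n$ and $\log^* n$ all occur.

\item \textbf{Best-order rates.}
The condition on $f(n)/\log n$ is special to adaptive learners.

\begin{theorem*}[Informal Version of Theorem~\ref{thm:best}]
Up to constant factors and a polynomial change in $n$, every nondecreasing function between $1$ and $O(\log n)$ is the best-order rate of a class with $\Msd(\cH)\le2$.
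\end{theorem*}

The two rates can also be prescribed together (Corollary~\ref{cor:joint}).
\end{enumerate}

\subsection{Related Works}

The mistake-bound model is due to Littlestone \cite{Lit88}. Self-directed learning was introduced by Goldman, Rivest and Schapire \cite{GRS93} and Goldman and Sloan \cite{GS94}. Best-order and worst-order learning were developed in \cite{BEK95,BKM97}.

The closest earlier results are two separations between the models studied here. Ben-David, Eiron and Kushilevitz \cite[Theorem 9]{BEK95} separated $\sd(\cH,S)$ from $\best(\cH,S)$ for one particular pool $S$. Removing instances from a pool can make learning harder, and as noted in \cite{DH24}, their class gives no separation once all pools are considered. Devulapalli and Hanneke \cite{DH24} constructed a \emph{multiclass} example with $\Msd=2$ and $\Mbest=\infty$, and left the binary case open. They also proved that $\Msd(\cH)=1$ if and only if $\Mbest(\cH)=1$, and that axis-parallel boxes in $\bbR^d$ have $\Msd=2d$.

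Classes with bounded VC dimension and unbounded self-directed complexity appear in \cite{BEK95,BE98}. The cyclic classes of Section~\ref{sec:rates} are modeled on that recursive construction. What is new is the use of long cycles, together with a learner that does well on all small pools. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ23} proved a self-directed upper bound of $O(d\log\log n)$ for halfspaces. That bound is for random pools, so it does not exhibit an intermediate worst-case rate. For further results on adversarial orders, see \cite{HRSS24,CHMS25,HS26}.

The dyadic argument that we adapt is in \cite[Section 3.2]{HMS23}, where one of its ideas is credited to \cite{BKM97}. Clustering instances by packing the dual class is a standard tool in range searching \cite{CW89}. In Section~\ref{sec:best}, the idea of placing random orders on the edges of a sparse hypergraph is due to Ne\v{s}et\v{r}il and R\"odl \cite{NR78}. The use of random structures whose small substructures are all simple follows Erd\H{o}s \cite{Erd62}.

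\section{Preliminaries}

\begin{notation}
Logarithms are in base $2$ unless indicated otherwise. The restriction of $\cH$ to $S$ is $\cH|_S$. Given an alphabet $\Sigma$ and a word $v$ of length $|v|\le k$, the \emph{block} $[v]\subseteq\Sigma^k$ consists of the words that begin with $v$.
\end{notation}

\begin{definition}
A set $S$ is \emph{shattered} by $\cH$ if $\cH|_S=\{0,1\}^S$. The \emph{VC dimension} $\VC(\cH)$ is the supremum of the sizes of finite shattered sets. The \emph{dual VC dimension} $\VC^*(\cH)$ is the VC dimension of the class $\{h\mapsto h(x):x\in\cX\}$ of functions on $\cH$.
\end{definition}

If $\VC(\cH)=d<\infty$ then $\VC^*(\cH)<2^{d+1}$ \cite{Ass83}. On a shattered pool every prediction can be contradicted, so
\begin{equation}\label{eq:vc}
    \Msd(\cH,n)\ge\min\{n,\VC(\cH)\}.
\end{equation}

\begin{theorem}[Halving; see \cite{Lit88}]\label{thm:halving}
For every ordering of a pool $S$, some learner that follows this ordering makes at most $\log\big|\cH|_S\big|$ mistakes.
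\end{theorem}

\begin{theorem}[\cite{Sau72,She72}]\label{thm:sauer}
If $\VC(\cH)\le d$ and $|S|\le n$, then $\big|\cH|_S\big|\le\sum_{i\le d}\binom ni$. This sum is at most $(n+1)^d$, and at most $(en/d)^d$ when $n\ge d\ge1$.
\end{theorem}

\begin{theorem}[\cite{Hau95}]\label{thm:packing}
Let $D\ge1$ and $0<\varepsilon\le1$. Let $\cF$ be a class of binary functions on a finite probability space with $\VC(\cF)\le D$. If every two members of $\cF$ disagree with probability greater than $\varepsilon$, then
\[
    |\cF|\le e(D+1)(2e/\varepsilon)^D\le(30/\varepsilon)^D.
\]
\end{theorem}

We combine classes in two ways.

\begin{definition}
Let $\cH_i\subseteq\{0,1\}^{\cX_i}$ be classes on disjoint domains. The \emph{product} $\cH_1\times\cH_2$ consists of the functions on $\cX_1\cup\cX_2$ whose restriction to each $\cX_i$ is in $\cH_i$. The \emph{sum} $\bigoplus_i\cH_i$ consists of the functions on $\bigcup_i\cX_i$ that, for some $i$, agree with a member of $\cH_i$ on $\cX_i$ and vanish elsewhere.
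\end{definition}

\begin{claim}\label{claim:combine}
\leavevmode
\begin{enumerate}
    \item For pools $S_i\subseteq\cX_i$ we have $\sd(\cH_1\times\cH_2,S_1\cup S_2)=\sd(\cH_1,S_1)+\sd(\cH_2,S_2)$, and likewise for $\best$.
    \item For $M\in\{\Msd,\Mbest\}$ we have
    $\sup_iM(\cH_i,n)\le M(\bigoplus_i\cH_i,n)\le1+\sup_iM(\cH_i,n)$.
\end{enumerate}
\end{claim}

\begin{proof}
For Item 1, the learner can play optimally on $S_1$ and then on $S_2$. Conversely, each component is a finite game of perfect information. Hence the adversary has a strategy that forces the value of that game against any moves of the learner, and it can run the two strategies side by side. In the best-order model, it uses the strategies for the orderings induced on $S_1$ and $S_2$.

The lower bound in Item 2 follows by taking a pool inside one $\cX_i$. For the upper bound, the learner predicts $0$ until its first mistake, which identifies $i$. It keeps predicting $0$ outside $\cX_i$. A self-directed learner then plays optimally on the unlabeled part of $S\cap\cX_i$. A best-order learner uses from the start a concatenation of optimal orderings of the sets $S\cap\cX_j$. After its first mistake, it follows the optimal predictor for $S\cap\cX_i$, to which it supplies the labels already seen.
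\end{proof}

\section{Separation}\label{sec:separation}

\subsection{Thresholds in an Arbitrary Order}

In the dyadic order of \cite{HMS23}, the first instance presented in each dyadic interval is its midpoint. It is enough for that instance to be away from both ends of the interval. Moreover, for a uniformly random threshold, the contributions of different intervals add up. This yields a lower bound for every order.

\begin{definition}\label{def:split}
Let $B\ge3$, let $Q=\{0,\dots,B-1\}^k$, and let $\sigma$ be an ordering of a pool $S\supseteq Q$. For a word $v$ with $|v|<k$, let $x_v$ be the first element of $[v]$ in $\sigma$. We say that $v$ is \emph{split} if the digit of $x_v$ that follows $v$ is neither $0$ nor $B-1$. The \emph{dyadic weight} of $\sigma$ on $Q$ is
\[
    W=\sum_{v\text{ split}}B^{-|v|-1}.
\]
\end{definition}

\begin{lemma}\label{lem:dyadic}
In the setting of Definition~\ref{def:split}, let $\{h_u:u\in Q\}$ be functions that all agree on $S\setminus Q$ and satisfy $h_u(x)=\ind(x\le u)$ for $x\in Q$, where $\le$ is the lexicographic order. If the target is $h_u$ for a uniformly random $u\in Q$, then every learner that follows $\sigma$ makes at least $W$ mistakes in expectation.
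\end{lemma}

\begin{proof}
We count pairs $(u,x)$ such that the learner errs on $x$ when the target is $h_u$. Let $v$ be split. The block $[v]$ is an interval of $Q$, so the functions $h_u$ with $u\in[v]$ agree outside $[v]$. In particular, they agree on all instances that precede $x_v$ in $\sigma$. The prediction on $x_v$ is therefore the same for all these targets.

Since $v$ is split, $h_u(x_v)=0$ if $u$ continues $v$ with the digit $0$, and $h_u(x_v)=1$ if $u$ continues $v$ with the digit $B-1$. The prediction is wrong on one of these two sub-blocks, which gives $B^{k-|v|-1}$ pairs $(u,x_v)$. In each of these pairs, $v$ is the longest common prefix of the two words. Hence no pair is counted for two different words $v$. Summing over $v$ and dividing by $B^k$ completes the proof.
\end{proof}

\subsection{Decision Stumps}

Let
\[
    \cT=\big\{z\mapsto\ind(z_c\le t):\ c\in\{1,2\},\ t\in\bbR\big\}\subseteq\{0,1\}^{\bbR^2}.
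\]
This is the class in Example~\ref{ex:lab}.

\begin{theorem}\label{thm:stumps}
$\Msd(\cT)=2$, and for every $n\ge1$,
\[
    \tfrac18\lfloor\log_4n\rfloor\le\Mbest(\cT,n)\le\log(2n).
\]
\end{theorem}

\begin{proof}
The set $\{(0,1),(1,0)\}$ is shattered, so $\Msd(\cT)\ge2$. For the matching bound, write the target as $\ind(z_1\le t_1\text{ and }z_2\le t_2)$, where one of $t_1,t_2$ is $\infty$. The learner visits the pool by decreasing $z_1$ and predicts $0$. After its first mistake, every unlabeled instance satisfies $z_1\le t_1$. It then visits the rest by decreasing $z_2$ and again predicts $0$. After its second mistake, every unlabeled instance also satisfies $z_2\le t_2$, and so has label $1$.

The upper bound on $\Mbest$ follows from Theorem~\ref{thm:halving}, because $\cT$ induces at most $2n$ labelings on $n$ points.

For the lower bound, let $k=\lfloor\log_4n\rfloor$, and define a permutation $\pi$ by
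\[
    \pi(0)=1,\qquad\pi(1)=3,\qquad\pi(2)=0,\qquad\pi(3)=2.
\]
The property that we need is
\begin{equation}\label{eq:pinwheel}
    \text{for every digit $i$,}\qquad i\in\{1,2\}\quad\text{or}\quad\pi(i)\in\{1,2\}.
\end{equation}
Let $P_k$ be the pool consisting of the $4^k$ points
\[
    p_u=\Big(\sum_{j=1}^k u_j4^{k-j},\ \sum_{j=1}^k\pi(u_j)4^{k-j}\Big),
    \qquad u\in\{0,1,2,3\}^k.
\]
For $c\in\{1,2\}$, identify $P_k$ with $\{0,1,2,3\}^k$ by writing coordinate $c$ in base $4$. The stumps $\ind(z_c\le t)$ with $t\in\{0,\dots,4^k-1\}$ then become the functions of Lemma~\ref{lem:dyadic}. The two identifications have the same blocks: the set $\{p_u:u\in[v]\}$ is the block of $v$ for $c=1$, and it is the block of $(\pi(v_1),\pi(v_2),\dots)$ for $c=2$.

Fix an ordering of $P_k$, and let $W_1$ and $W_2$ be its dyadic weights under the two identifications. Let $|v|<k$, let $p_u$ be the first point of the corresponding block, and let $i=u_{|v|+1}$. The relevant digit of this point is $i$ for $c=1$ and $\pi(i)$ for $c=2$. By \eqref{eq:pinwheel}, the block is split under at least one identification. Therefore
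\[
    W_1+W_2\ge\sum_{j=0}^{k-1}4^j\cdot4^{-j-1}=\frac k4.
\]
By Lemma~\ref{lem:dyadic}, if $c$ and $t$ are uniformly random then the learner makes at least $k/8$ mistakes in expectation. Hence $\best(\cT,P_k)\ge k/8$.
\end{proof}

\begin{remark}
The distribution of the target in this proof does not depend on the ordering. The lower bound thus also holds, in expectation, for learners that randomize their ordering and their predictions, even against an oblivious adversary.
\end{remark}

We can now list all possible values of the pair of mistake bounds. This answers the question of \cite{DH24} in the form in which it was posed.

\begin{corollary}\label{cor:pairs}
Let $d,m\in\{0,1,2,\dots\}\cup\{\infty\}$. There is a binary class with $\Msd(\cH)=d$ and $\Mbest(\cH)=m$ if and only if $d=m\le1$ or $2\le d\le m$.
\end{corollary}

\begin{proof}
We always have $d\le m$. If $d=0$ then $\cH$ has a single member and $m=0$. If $d=1$ then $m=1$ by \cite{DH24}. This proves necessity.

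For sufficiency, the class of all binary functions on a set of size $d$ gives the pair $(d,d)$, including for $d=\infty$. The class $\cT$ gives $(2,\infty)$.

Let $2\le m<\infty$. Start with $\cT|_{P_{8m}}$, which has $\Mbest\ge m$, and delete points from its domain one at a time. A deletion lowers $\Mbest$ by at most $1$, because a learner can place the deleted point last. So some restriction of $\cT$ has $\Mbest=m$. It has $\Msd\le2$ by Theorem~\ref{thm:stumps}, and $\Msd\ge2$ by the first paragraph.

Finally, let $2<d<\infty$. Take a class with the pair $(2,m-d+2)$, and form its product with the class of all binary functions on $d-2$ points. By Claim~\ref{claim:combine}, the product has the pair $(d,m)$.
\end{proof}

\begin{corollary}\label{cor:extremal}
Let $d\ge2$ and $n\ge2d$. The maximum of $\Mbest(\cH,n)$ over binary classes with $\Msd(\cH)=d$ is $\Theta(d\log(n/d))$, with universal constants.
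\end{corollary}

\begin{proof}
By \eqref{eq:vc}, such a class has $\VC(\cH)\le d$. The upper bound follows from Theorems~\ref{thm:halving} and~\ref{thm:sauer}.

For the lower bound, take the product of $r=\lfloor d/2\rfloor$ copies of $\cT$. If $d$ is odd, include one more point that may have either label. By Claim~\ref{claim:combine}, $\Msd=d$. Let $k=\lfloor\log_4(n/r)\rfloor\ge1$. The pool made of $r$ copies of $P_k$ has at most $n$ points, and forces at least $rk/8=\Omega(d\log(n/d))$ best-order mistakes.
\end{proof}

\section{Self-Directed Rates}\label{sec:rates}

\begin{definition}
A function $f:\{2,3,\dots\}\to(0,\infty)$ is \emph{admissible} if $f(n)$ is nondecreasing and $f(n)/\log n$ is nonincreasing.
\end{definition}

\begin{theorem}\label{thm:rates}
\leavevmode
\begin{enumerate}
    \item If $\VC(\cH)=\infty$, then $\Msd(\cH,n)=\Mbest(\cH,n)=n$.
    \item If $0<\VC(\cH)<\infty$, then $\Msd(\cH,n)=\Theta(f(n))$ for some admissible $f$. The hidden constants depend only on $\VC(\cH)$.
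    \item For every admissible $f$, scaled so that $f(2)=1$, there is a class $\cH$ of finite VC dimension such that for all $n\ge2$,
    \[
        \tfrac1{10}f(n)\le\Msd(\cH,n)\le\Mbest(\cH,n)\le8f(n).
    \]
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first says that a good strategy for small pools can be used to speed up halving on large pools.

\begin{lemma}\label{lem:law}
Let $0<d=\VC(\cH)<\infty$ and $D=\max\{1,\VC^*(\cH)\}$. For all $2\le n\le N$,
\[
    \frac{\Msd(\cH,N)}{\log N}\le20\,dD\cdot\frac{\Msd(\cH,n)}{\log n}.
\]
\end{lemma}

\begin{proof}
Let $m=\Msd(\cH,n)\ge1$, and let $S$ be a pool of size at most $N$. By Theorem~\ref{thm:sauer}, $\log\big|\cH|_S\big|\le2d\log N$. If $n<900^D$ then $\log n\le10D$, and the lemma follows from Theorem~\ref{thm:halving}. So assume that $n\ge900^D$, and put $\varepsilon=n^{-1/(2D)}\le1/30$.

The learner works in phases. At the start of a phase, let $V\subseteq\cH|_S$ be the set of labelings consistent with the history, and let $U$ be the set of unlabeled instances. Call $x,x'\in U$ \emph{close} if at most $\varepsilon|V|$ members of $V$ give them different labels. Choose a maximal set $R\subseteq U$ in which no two distinct instances are close. Theorem~\ref{thm:packing}, applied to the dual class with the uniform distribution on $V$, gives
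\[
    |R|\le(30/\varepsilon)^D\le\varepsilon^{-2D}=n.
\]
By maximality, each $x\in U\setminus R$ is close to some $\rho(x)\in R$. The phase has two steps:
\begin{enumerate}
    \item Label $R$ using an optimal self-directed strategy for $\cH$ on the pool $R$.
    \item Visit the instances $x\in U\setminus R$ in any order, and predict the known label of $\rho(x)$. End the phase at the first mistake.
\end{enumerate}
Each phase costs at most $m+1$ mistakes. If Step 2 ends with a mistake on $x$, then every labeling that is still consistent separates $x$ from $\rho(x)$, so at most $\varepsilon|V|$ labelings remain. The target always remains. Hence the number of phases that end this way is at most
\[
    \frac{2d\log N}{\log(1/\varepsilon)}=4dD\,\frac{\log N}{\log n}.
\]
Any other phase exhausts the pool. So there are at most $5dD\log N/\log n$ phases, and each costs at most $2m$ mistakes.
\end{proof}

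The second lemma provides classes in which every scale costs one mistake, as in the dyadic order, but consecutive scales differ by a factor $B$ that we are free to choose.

\begin{definition}
Let $B\ge3$ and $k\ge1$. The \emph{cyclic class} $\cC_{B,k}=\{h_a:a\in\bbZ_B^k\}$ has domain $\bbZ_B^k$. We set $h_a(a)=0$. For $x\ne a$, let $\delta(a,x)$ be the first index at which $a$ and $x$ differ, and set
\[
    h_a(x)=\ind\big(x_i\equiv a_i+1\pmod B\big),\qquad i=\delta(a,x).
\]
\end{definition}

\begin{lemma}\label{lem:cyclic}
$\sd(\cC_{B,k},\bbZ_B^k)\ge k$, and for all $n\ge1$,
\[
    \Mbest(\cC_{B,k},n)\le2\min\{k,\ 1+\log_Bn\}+3.
\]
\end{lemma}

\begin{proof}[Proof idea for Lemma~\ref{lem:cyclic}]
Wherever the learner first enters a block, the targets in the previous sub-block answer $1$ and the targets in the next sub-block answer $0$. A cycle has no end at which to start, so the adversary wins once per scale.

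On a small pool, the learner cuts each cycle just after the sub-block with the fewest points of the pool. The cut is costly only for targets in that sub-block. Each time the target lies in such a sub-block, the relevant part of the pool shrinks by a factor of $B$.
\end{proof}

The complete proof is in Appendix~\ref{app:cyclic}.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Item 1 follows from \eqref{eq:vc}.

For Item 2, write $M(n)=\Msd(\cH,n)$ and define
\[
    f(n)=\log n\cdot\min_{2\le j\le n}\frac{M(j)}{\log j}.
\]
Then $f(n)/\log n$ is nonincreasing, and $f(n)\le M(n)\le20\,dD\,f(n)$ by Lemma~\ref{lem:law}. Also $f(n+1)\ge\min\{f(n),M(n+1)\}=f(n)$. So $f$ is admissible. The constants depend only on $d$ because $D<2^{d+1}$.

For Item 3, note that $1\le f(n)\le\log n$. For each $N\ge2$, let
\[
    k_N=\lfloor f(N)\rfloor\ge1,
    \qquad
    B_N=\lceil N^{2/k_N}\rceil\ge4,
\]
and let $\cH=\bigoplus_{N\ge2}\cC_{B_N,k_N}$.

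We first prove the upper bound. If $N\le n$, then $k_N\le f(n)$. If $N>n$, then admissibility gives
\[
    \log_{B_N}n\le\frac{f(N)\log n}{2\log N}\le f(n).
\]
In both cases Lemma~\ref{lem:cyclic} gives $\Mbest(\cC_{B_N,k_N},n)\le2f(n)+5$. By Claim~\ref{claim:combine}, $\Mbest(\cH,n)\le2f(n)+6\le8f(n)$. In particular, $\VC(\cH)<\infty$ by Item 1.

For the lower bound, the domain of the $N$-th summand has size $B_N^{k_N}\le2^{k_N}N^2\le N^3$. Given $n\ge8$, take $N=\lfloor n^{1/3}\rfloor\ge2$. Then $n\le N^5$, so $f(n)\le5f(N)$. By Lemma~\ref{lem:cyclic},
\[
    \Msd(\cH,n)\ge k_N\ge f(N)/2\ge f(n)/10.
\]
For $2\le n<8$ we have $\Msd(\cH,n)\ge1\ge f(n)/10$.
\end{proof}

\begin{remark}\label{rem:dichotomy}
By Lemma~\ref{lem:law}, the self-directed rate of a class of finite VC dimension is either $\Theta(\log n)$ or $o(\log n)$. It cannot alternate between the two.
\end{remark}

\section{Best-Order Rates}\label{sec:best}

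If $0<\VC(\cH)<\infty$, then $\Mbest(\cH,n)$ is nondecreasing, at least $1$, and $O(\log n)$. Up to a polynomial change in $n$, there are no other restrictions.

\begin{theorem}\label{thm:best}
Let $g:\{2,3,\dots\}\to[1,\infty)$ be nondecreasing with $g(n)=O(\log n)$. There is a binary class $\cH$ such that
\[
    \Msd(\cH)\le2,\qquad
    \Mbest(\cH,n)=O(g(n)),\qquad
    \Mbest(\cH,n^{40})=\Omega(g(n)).
\]
In particular, if $g(n^2)=O(g(n))$ then $\Mbest(\cH,n)=\Theta(g(n))$.
\end{theorem}

The class $\cT$ combines thresholds for two orders on the same points. Here we combine thresholds for many orders on sets that barely overlap.

\begin{definition}
A \emph{line system} $\cL$ on $\cX$ is a family of finite subsets of $\cX$, called \emph{lines}, such that any two lines share at most one point and each line carries its own linear order. The class $\cH_{\cL}$ consists of the indicator functions of the initial segments of the lines.
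\end{definition}

\begin{claim}\label{claim:lines}
Every line system satisfies $\Msd(\cH_{\cL})\le2$. If all its lines have at most $q$ points, then $\Mbest(\cH_{\cL})\le2+\log(q+1)$.
\end{claim}

\begin{proof}
The self-directed learner predicts $0$ until it errs on some $x$. The target is then an initial segment of a line through $x$, and these lines are disjoint apart from $x$. The learner goes through them one at a time. On each, it visits the unlabeled points of the pool in decreasing order and predicts $0$. A second mistake, on a point $y$, identifies the line. The remaining unlabeled points of that line precede $y$ and have label $1$, and all points off that line have label $0$. If there is no second mistake, the points left over lie on no line through $x$ and have label $0$.

A learner that follows a fixed order predicts $0$ until it has made two mistakes. These identify the line. It then applies halving to the at most $q+1$ initial segments of that line.
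\end{proof}

\begin{lemma}\label{lem:sparse}
Let $k\ge1$ and $N\ge3^k$ be integers. There is a line system $\cL$ on $N^{40}$ points, with lines of size $3^k$, such that
\[
    \Mbest(\cH_{\cL},N)\le10
    \qquad\text{and}\qquad
    \Mbest(\cH_{\cL},N^{40})\ge k/18.
\]
\end{lemma}

\begin{proof}[Proof idea for Lemma~\ref{lem:sparse}]
Choose the lines and their orders at random. Within a small pool the lines overlap so little that a single ordering nearly sorts all of them. On the whole domain, a fixed ordering has dyadic weight $\Omega(k)$ on each line independently with constant probability. There are enough lines for a union bound over all orderings.
\end{proof}

The complete proof is in Appendix~\ref{app:sparse}.

\begin{proof}[Proof of Theorem~\ref{thm:best}]
For $N\ge3$, let $k_N=\lfloor\min\{g(N),\log_3N\}\rfloor$. Then $k_N\ge1$ and $k_N=\Theta(g(N))$. Let $\cL_N$ be the system of Lemma~\ref{lem:sparse} with parameters $k_N$ and $N$, and let $\cH=\bigoplus_{N\ge3}\cH_{\cL_N}$.

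The class $\cH$ is itself the class of a line system, so $\Msd(\cH)\le2$ by Claim~\ref{claim:lines}. By Lemma~\ref{lem:sparse}, $\Mbest(\cH,N^{40})\ge k_N/18=\Omega(g(N))$.

Now consider pools of size at most $n$. A summand with $N\ge n$ costs at most $10$ mistakes. By Claim~\ref{claim:lines}, a summand with $N<n$ costs at most $2+2k_N\le2+2g(n)$ mistakes. Claim~\ref{claim:combine} gives $\Mbest(\cH,n)=O(g(n))$.

For the last assertion, let $n$ be large and let $N=\lfloor n^{1/40}\rfloor$. Then $N^{40}\le n\le N^{64}$, and six applications of the hypothesis give $g(n)=O(g(N))$.
\end{proof}

\begin{example}
Let $n_1=2$ and $n_{j+1}=2^{n_j}$, and let $g(n)=\log n_j$ for $n_j\le n<n_{j+1}$. For the resulting class, $\Mbest(\cH,n)/\log n$ has lower limit $0$ and positive upper limit. So Lemma~\ref{lem:law} and Remark~\ref{rem:dichotomy} fail for best-order learning.
\end{example}

\begin{corollary}\label{cor:joint}
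Let $f$ and $g$ be admissible with $f=O(g)$. There is a binary class with $\Msd(\cH,n)=\Theta(f(n))$ and $\Mbest(\cH,n)=\Theta(g(n))$.
\end{corollary}

\begin{proof}
Scale so that $f(2)=g(2)=1$. Admissibility gives $g(n)\le\log n$ and $g(n^2)\le2g(n)$. Take the sum of the class of Theorem~\ref{thm:rates} for $f$ and the class of Theorem~\ref{thm:best} for $g$, and apply Claim~\ref{claim:combine}.
\end{proof}

\section{Future Work}

We leave the following questions open.
\begin{enumerate}
    \item Classifying best-order rates up to constant factors alone. Theorem~\ref{thm:best} does not say how abruptly $\Mbest$ can increase between $n$ and $n^{40}$.
    \item Deciding whether the factor $dD$ in Lemma~\ref{lem:law} can be replaced by a polynomial in the VC dimension.
    \item Finding a geometric class whose worst-case self-directed rate is unbounded but $o(\log n)$.
    \item Determining the possible rates for randomized learners against an oblivious adversary.
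\end{enumerate}

\newpage
\appendix

\begin{center}
\Large\bfseries Appendices
\end{center}

\section{Proof of the Bounds for Cyclic Classes}\label{app:cyclic}

\begin{proof}[Proof of the lower bound in Lemma~\ref{lem:cyclic}]
The adversary maintains a word $v$, initially empty, with three properties:
\begin{itemize}
    \item no instance in $[v]$ has been queried;
    \item every $h_a$ with $a\in[v]$ is consistent with the history;
    \item the learner has made at least $|v|$ mistakes.
\end{itemize}
The functions $h_a$ with $a\in[v]$ agree outside $[v]$, and the adversary answers queries there with their common value.

Suppose that $|v|<k$. Eventually the learner queries some $x\in[v]$. Let $j=x_{|v|+1}$. If the prediction is $0$, the adversary appends $j-1$ to $v$, and all remaining targets label $x$ by $1$. If the prediction is $1$, it appends $j+1$. All remaining targets then label $x$ by $0$, because $j\not\equiv j+2\pmod B$.

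In both cases the learner errs and $x$ lies outside the new block, so the three properties are preserved. The process reaches $|v|=k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Lemma~\ref{lem:cyclic}]
Let $S$ be a nonempty pool, and let $r=\min\{k,1+\lfloor\log_B|S|\rfloor\}$. We describe a best-order learner that makes at most $2r+3$ mistakes.

\medskip\noindent\emph{The ordering.}
For each word $v$ with $|v|<k$, let $\lambda(v)$ be a digit $j$ that minimizes $|S\cap[vj]|$. Order the sub-blocks of $[v]$ by their last digit as
\[
    \lambda(v)+1,\ \lambda(v)+2,\ \dots,\ \lambda(v)+B\equiv\lambda(v).
\]
Applied recursively, this defines a linear order $\prec$ on $\bbZ_B^k$ in which every block is an interval. The learner visits $S$ in this order.

\medskip\noindent\emph{The predictions.}
The learner predicts $0$ on the first instance, and from then on it repeats the most recent label. Let $z$ be the instance on which it makes mistake number $2r+1$. After mistake number $2r+3$, it switches to predicting according to $h_z$. We show that it makes no mistakes after the switch. Fix the target $h_a$, where $a$ need not belong to $S$.

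\medskip\noindent\emph{Step 1: $z\succ a$.}
Suppose that $x\in S$ satisfies $x\preceq a$ and $h_a(x)=1$. Then $x\ne a$. Let $i=\delta(a,x)$ and $v=(a_1,\dots,a_{i-1})$. The digit $x_i=a_i+1$ precedes $a_i$ in the order of the sub-blocks of $[v]$. This is possible only if $a_i=\lambda(v)$.

Call an index $i$ \emph{light} if $a_i=\lambda(a_1,\dots,a_{i-1})$ and the block $[a_1,\dots,a_{i-1}]$ meets $S$. At a light index, appending $a_i$ divides the number of points of $S$ in the block by at least $B$. So at the $j$-th light index $i$, the block $[a_1,\dots,a_{i-1}]$ contains between $1$ and $|S|/B^{j-1}$ points of $S$. Hence there are at most $r$ light indices.

It follows that the positive instances $x\preceq a$ of $S$ lie in at most $r$ blocks of the form $[a_1,\dots,a_{i-1},a_i+1]$. Each such block is an interval on which $h_a$ equals $1$. Thus the labels of the instances $x\preceq a$ contain at most $r$ runs of $1$'s, and repeating the last label costs at most $2r$ mistakes on them. Therefore $z\succ a$.

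\medskip\noindent\emph{Step 2: the labels after $z$.}
Let $i=\delta(a,z)$. The blocks that contain $z$ are nested intervals, so $\delta(z,y)$ is nonincreasing as $y$ runs through the instances after $z$. There are three cases, which occur in the following order.
\begin{enumerate}
    \item $\delta(z,y)>i$. Then $y$ and $z$ share their first $i$ digits, so $h_a(y)=h_a(z)$.
    \item $\delta(z,y)=i$. Then the digits $a_i,z_i,y_i$ are distinct, and they appear in this order among the sub-blocks of $[a_1,\dots,a_{i-1}]$. The digit $a_i$ is not last, so $a_i+1$ is its immediate successor. Hence $y_i\ne a_i+1$ and $h_a(y)=0$.
    \item $\delta(z,y)<i$. Then $a$ and $z$ agree up to and including index $\delta(z,y)$, so $h_a(y)=h_z(y)$.
\end{enumerate}
Repeating the last label costs at most one mistake on the instances of Cases 1 and 2 together. So mistake number $2r+3$, if it occurs, is on an instance of Case 3. All later instances are also in Case 3, where $h_z$ is correct.
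\end{proof}

\section{Proof of the Bounds for Sparse Line Systems}\label{app:sparse}

Throughout this appendix, $q=3^k\le N$ and $\cX$ is a set of $N^{40}$ points. We first choose the lines, and then their orders.

\begin{claim}\label{claim:family}
There is a family $\cL$ of at least $N^{49}$ subsets of $\cX$ of size $q$ such that:
\begin{enumerate}
    \item Any two members of $\cL$ share at most one point.
    \item For every $S\subseteq\cX$ with $|S|\le N$ and every nonempty $\cF\subseteq\cL$, some member of $\cF$ contains at most $7$ points of $S$ that belong to other members of $\cF$.
\end{enumerate}
\end{claim}

\begin{proof}
Draw $N^{50}$ sequences, each of $q$ independent uniform points of $\cX$. The expected number of sequences with a repeated point is at most $N^{50}q^2/N^{40}\le N^{12}$. The expected number of pairs of sequences with two distinct common points is at most $N^{100}q^4/N^{80}\le N^{24}$. Delete every sequence of the first kind and one sequence from every pair of the second kind, and let $\cL$ consist of the remaining sets. Item 1 holds. By Markov's inequality, with probability at least $1/2$ we delete at most $4N^{24}$ sequences, and then $|\cL|\ge N^{49}$.

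Suppose that Item 2 fails for $S$ and $\cF$. Let $S'$ be the set of points of $S$ that belong to at least two members of $\cF$. Let $s=|S'|$ and $t=|\cF|$, and let $I$ be the number of incidences between $S'$ and $\cF$. Then
\[
    s\le N,\qquad t\le N^2,\qquad I\ge2s,\qquad I\ge8t.
\]
The bound on $t$ holds because each member of $\cF$ contains a pair of points of $S'$, and by Item 1 no pair is contained in two members.

Fix $s,t,I$ that satisfy these inequalities. There are at most $N^{40s}$ choices for the points, $N^{50t}$ choices for the sequences, and $(st)^I\le N^{3I}$ choices for the incidences. A random sequence contains $j$ given distinct points with probability at most $(q/N^{40})^j\le N^{-39j}$, and the sequences are independent. So such a configuration exists with probability at most
\[
    N^{40s+50t+3I-39I}\le N^{20I+7I-36I}=N^{-9I}.
\]
Since $s,t\le I$ and $N\ge3$, Item 2 fails with probability at most $\sum_{I\ge8}I^23^{-9I}<1/4$. Hence a family with all the required properties exists.
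\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\cL$ be the family of Claim~\ref{claim:family}.

\medskip\noindent\emph{Small pools.}
This part holds for every choice of orders on the lines. Let $|S|\le N$. Repeatedly remove a line given by Item 2 of Claim~\ref{claim:family}, and list the lines in the reverse of the order of removal. Call a point of $S\cap\ell$ \emph{old} for the line $\ell$ if it lies on a line listed before $\ell$, and \emph{new} otherwise. Each line has at most $7$ old points.

The learner goes through the list, and visits the new points of each line in that line's increasing order. Points of $S$ that lie on no line come last. It predicts $0$ until it has made two mistakes, which identify the target line $\ell$. From then on, it predicts $0$ off $\ell$ and on the old points of $\ell$, which costs at most $7$ mistakes. The new points of $\ell$ arrive with labels $1,\dots,1,0,\dots,0$. On them it predicts $1$ until one of them has been labeled $0$, and $0$ afterwards, which costs at most one mistake. The total is at most $10$.

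\medskip\noindent\emph{The whole domain.}
Independently for each line $\ell$, choose a uniformly random bijection between $\ell$ and $\{0,1,2\}^k$, and order $\ell$ lexicographically. Fix an ordering $\sigma$ of $\cX$, and let $W_\ell$ be the dyadic weight of $\sigma$ on $\ell$, with $B=3$.

Given the set of points that occupy a block, the first of them in $\sigma$ is equally likely to be in each of the three sub-blocks. So each word of length less than $k$ is split with probability $1/3$. Therefore
\[
    \mathbb{E}[W_\ell]=k/9\qquad\text{and}\qquad0\le W_\ell\le k/3,
\]
which imply $\Pr[W_\ell\ge k/18]\ge1/6$.

The variables $W_\ell$ are independent, so all of them are below $k/18$ with probability at most $\exp(-N^{49}/6)$. The number of orderings of $\cX$ is at most $\exp(40N^{40}\ln N)\le\exp(40N^{41})$. Since $N^8>240$, the product of these two quantities is less than $1$. Hence we can fix the orders on the lines so that every ordering of $\cX$ has $W_\ell\ge k/18$ for some line $\ell$.

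The indicators of the nonempty initial segments of that line vanish off $\ell$, so they satisfy the hypothesis of Lemma~\ref{lem:dyadic} with $Q=\ell$ and $S=\cX$. It follows that $\best(\cH_{\cL},\cX)\ge k/18$.
\end{proof}

\end{document}
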